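\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}

\title{A sharp threshold for maximum likelihood estimation in Birnbaum--Saunders regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a Birnbaum--Saunders regression model can have several maxima. We show that, with the shape parameter $\alpha$ unknown, every solution of the likelihood equations with $\widehat\alpha\le2$ is the unique global maximum. This holds for all designs and data sets, in the log-linear model and in a class of nonlinear models, and we determine exactly which link functions have the property. The value $2$ is a sharp computational threshold for the log-linear model: maximizing the likelihood takes polynomial time when $\widehat\alpha\le2$, and is NP-hard, even approximately, when $\widehat\alpha\le2+\epsilon$. It is also a sharp statistical threshold: the estimate is unique with probability tending to one, uniformly over all designs with any number $p<n$ of covariates, if and only if $\alpha<2$. The proof gives finite-sample bounds for the bias of the profile score of $\alpha$. They imply that, for $\alpha<2$, the estimate $\widehat\alpha$ is consistent if and only if $p/n\to0$.
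\end{abstract}

\section{Introduction}

Regression models for fatigue life are usually fitted by maximum likelihood. An iterative routine returns a solution of the likelihood equations. Standard errors, tests and bias corrections are then computed as though that solution were the maximum likelihood estimate (MLE). For lognormal and Weibull log-linear models this is justified, because the log-likelihood is concave after a change of parameters. No such justification has been available for regression models built on the distribution of Birnbaum and Saunders (1969a).

A lifetime has the Birnbaum--Saunders distribution with shape $\alpha$ and median $\eta$ if its logarithm is $\log\eta+\varepsilon$, where
\begin{equation}\label{sn}
2\alpha^{-1}\sinh(\varepsilon/2)\sim\mathcal N(0,1).
\end{equation}
The density of $\varepsilon$ has one mode for $\alpha\le2$ and two modes for $\alpha>2$.

For a single sample, existence and uniqueness of the MLE were studied by Birnbaum and Saunders (1969b) and, under censoring, by Balakrishnan and Zhu (2014). For the log-linear regression model, Rieck (1989) proved uniqueness when $\alpha$ is \emph{known} and less than $2$. Rieck and Nedelman (1991) showed that the likelihood equations have at least one consistent solution. Multiple maxima are known to occur; see Balakrishnan and Kundu (2019, \S11.2) for a review. To our knowledge, uniqueness with $\alpha$ unknown has remained open, although it underlies the diagnostics of Galea et al.\ (2004) and the corrected tests of Lemonte et al.\ (2010).

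Lemonte and Cordeiro (2009) introduced nonlinear Birnbaum--Saunders regression. Assuming the usual regularity conditions and a fixed number $p$ of regression parameters, they found the $n^{-1}$ bias
\begin{equation}\label{LC}
B(\widehat\alpha)=-\frac1n\Big\{\frac{p\,(2+\alpha^2)}{\alpha\psi_1(\alpha)}+\frac\alpha4\Big\},
\end{equation}
where $\psi_1(\alpha)/4$ is the Fisher information for location. The formula suggests that adding covariates pushes $\widehat\alpha$ down, whatever the design. It says nothing about large leverages or large $p/n$.

In this paper we settle the uniqueness question, and we prove a finite-sample counterpart of (\ref{LC}) along the way. The results are as follows.
\begin{enumerate}
\item[(i)] A solution of the likelihood equations with $\widehat\alpha\le2$ is the unique maximum over the whole parameter space, including $\alpha>2$. A simple iteration finds it at a geometric rate that does not depend on the data (Theorems 1 and 2). The link functions for which the first statement holds are characterized in Theorem 6.
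\item[(ii)] In the log-linear model with true $\alpha<2$, such a solution exists with probability tending to one, uniformly over all designs and all $p<n$. The sign and the order $p/n$ in (\ref{LC}) persist in the same generality (Theorem 3). For $\alpha\ge2$, uniform uniqueness fails (Theorem 4).
\item[(iii)] Maximizing the log-linear likelihood takes polynomial time if $\widehat\alpha\le2$. If $2$ is replaced by any larger constant, it is NP-hard even to approximate the maximum log-likelihood within a constant multiple of $n$ (Theorem 5).
\end{enumerate}

Obtaining concavity by reparameterization is an idea of Olsen (1978), Burridge (1981) and Pratt (1981), who divide the coefficients by a scale parameter. Their argument does not apply here, because $\alpha$ is not a scale parameter. Wedderburn (1976) studied how uniqueness depends on the link in generalized linear models. For $p$ proportional to $n$, El Karoui et al.\ (2013) and Donoho and Montanari (2016) described the residuals of convex M-estimates under random Gaussian designs. Like El Karoui et al., we view each residual as a function of its own error, but our design is arbitrary. We also use integration by parts in the manner of Stein (1981).

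Section 2 specifies the models. Section 3 treats the global maximum, and Section 4 the bias of the estimate of $\alpha$. Section 5 shows what happens beyond the threshold. Special models are examined in Section 6, published fits to fatigue data in Section 7, and Section 8 concludes.

\section{Model specification}

The logarithms of $n$ uncensored lifetimes satisfy
\[
y_i=\mu_i(\beta)+\varepsilon_i,\qquad i=1,\dots,n,
\]
with independent errors as in (\ref{sn}). Here $\alpha>0$ is unknown, and $\beta$ ranges over an open convex set $\Theta\subset\R^p$ with $1\le p<n$. Each $\mu_i$ is twice continuously differentiable, with gradient $d_i$ and Hessian $M_i$. The matrix $(d_1,\dots,d_n)^\top$ has rank $p$ for every $\beta$. Unless stated otherwise, we assume that
\begin{equation}\label{C}
-d_id_i^\top\preceq M_i\preceq d_id_i^\top\qquad\text{for all $i$ and $\beta$},
\end{equation}
where $\preceq$ is the semidefinite order. Equivalently, the median life $e^{\mu_i(\beta)}$ and its reciprocal are both convex. The \emph{log-linear model} is $\mu=X\beta$ with $\Theta=\R^p$. It has $M_i=0$. Nonlinear examples are given in Section 6.

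Put
\[
a=4/\alpha^2,\qquad u_i=\{y_i-\mu_i(\beta)\}/2,\qquad C_i=\cosh^2u_i,\qquad q_i=aC_i .
\]
Up to an additive constant, the log-likelihood of $\theta=(\beta,\alpha)$ is given by
\begin{equation}\label{ell}
2\ell(\theta)=\sum_{i=1}^n(\log q_i-q_i)+na .
\end{equation}
Differentiation in $\beta$ and in $a$ gives the likelihood equations
\begin{equation}\label{score}
\sum_i(1-q_i^{-1})\nabla C_i=0,\qquad \sum_i(1-q_i^{-1})C_i=n .
\end{equation}
The second equation says that $\alpha^2=(4/n)\sum_i\sinh^2u_i$. We call a solution of (\ref{score}) a \emph{root}.

We have $\nabla C_i=-C_i\tanh(u_i)\,d_i$ and, by (\ref{C}),
\begin{equation}\label{hess}
\nabla^2C_i=\tfrac12\{\cosh(2u_i)\,d_id_i^\top-\sinh(2u_i)\,M_i\}\succeq\kappa_i\,d_id_i^\top ,
\end{equation}
with $\kappa_i=e^{-2|u_i|}/2$. In the log-linear model we may take $\kappa_i=1/2$. Thus each $C_i$ is convex and $\sum_iC_i$ is strictly convex. Finally, let $\Lambda(x)=x-1-\log x$. This function is positive except at $x=1$, where it vanishes.

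\section{Global maximum of the likelihood}

Let $\widehat\theta$ be a root, and let hats denote evaluation at it. From (\ref{ell}),
\[
2\{\ell(\widehat\theta)-\ell(\theta)\}=\sum_i\Lambda(q_i/\widehat q_i)+\sum_i(1-\widehat q_i^{\,-1})(q_i-\widehat q_i)-n(a-\widehat a).
\]
Substituting both equations (\ref{score}) gives, for every $\theta$, the identity
\begin{equation}\label{id}
2\{\ell(\widehat\theta)-\ell(\theta)\}=\sum_i\Lambda\Big(\frac{q_i}{\widehat q_i}\Big)
+a\sum_i\Big(1-\frac1{\widehat q_i}\Big)\big\{C_i(\beta)-\widehat C_i-\nabla\widehat C_i^\top(\beta-\widehat\beta)\big\}.
\end{equation}
The terms in braces are nonnegative by convexity. This leads to the first main result.

\begin{theorem}
A root with $\widehat\alpha\le2$ is the unique maximizer of $\ell$ over $\Theta\times(0,\infty)$. In particular, every other root has $\alpha>2$.
\end{theorem}

\begin{proof}
Since $\widehat q_i\ge\widehat a\ge1$, every term on the right of (\ref{id}) is nonnegative. Suppose that all of them vanish. Then $q_i=\widehat q_i$ for all $i$.

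If $\widehat q_i>1$, then $C_i$ is affine on the segment from $\widehat\beta$ to $\beta$. By (\ref{hess}), $\mu_i$ is constant there. Such an index exists by the second equation in (\ref{score}), so $a=\widehat a$. If $\widehat q_i=1$, then $C_i=1$ at both ends of the segment. Since $C_i\ge1$ is convex, $\mu_i=y_i$ along the segment. Hence $\mu$ is constant on the segment, and the rank condition gives $\beta=\widehat\beta$.
\end{proof}

The identity reflects a hidden concavity. With $b=a\beta$, the function $q_i=aC_i(b/a)$ is the perspective of a convex function, so it is convex in $(a,b)$ (Boyd and Vandenberghe, 2004, \S3.2.6). The function $\Lambda(\max\{q,1\})$ is convex and nondecreasing in $q$. Therefore
\begin{equation}\label{major}
2\ell^*=n(a-1)-\sum_i\Lambda(\max\{q_i,1\})
\end{equation}
defines a concave function $\ell^*\ge\ell$, which equals $\ell$ whenever $\alpha\le2$. Thus \emph{the log-likelihood is jointly concave in $(1/\alpha^2,\beta/\alpha^2)$ on the region $\alpha\le2$.}

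We next decide whether the root in Theorem 1 exists. Assume that
\begin{equation}\label{P}
\{\beta\in\Theta:\|\mu(\beta)\|\le R\}\text{ is compact for every }R,\qquad y\notin\mu(\Theta).
\end{equation}
In the log-linear model this only excludes an exact fit.

For fixed $a\ge1$, maximizing $\ell$ means minimizing $\sum_i(aC_i-\log C_i)$. The map $C\mapsto aC-\log C$ is convex and strictly increasing on $[1,\infty)$. The objective is therefore strictly convex, and its sublevel sets are compact. It has a unique minimizer $\beta_a$, which is continuous in $a$. Define
\[
h(\alpha^2)=\frac4n\sum_i\sinh^2u_i(\beta_a),\qquad 0<\alpha^2\le4 .
\]
The roots with $\alpha\le2$ correspond exactly to the fixed points of $h$. By (\ref{P}), $h$ is bounded away from zero.

Let $a>1$ and $t_i=\tanh u_i$. The Hessian of the objective is positive definite. Since $a-1/C_i\ge t_i^2$, it satisfies
\[
H=\sum_i\{(a-C_i^{-1})\nabla^2C_i+t_i^2d_id_i^\top\}\succeq\sum_i(1+\kappa_i)\,t_i^2d_id_i^\top .
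\]
Put $g=\sum_it_id_i$. The first equation in (\ref{score}) reads $\sum_i\nabla C_i=-g/a$, and implicit differentiation gives $d\beta_a/da=H^{-1}g/a$. It follows that $h'=g^\top H^{-1}g/n$. By the Cauchy--Schwarz inequality, $(v^\top g)^2\le(v^\top Hv)\sum_i(1+\kappa_i)^{-1}$ for every $v$. Hence
\begin{equation}\label{contr}
0\le h'\le\frac1n\sum_i\frac1{1+\kappa_i}<1 .
\end{equation}
In the log-linear model this gives $h'\le2/3$. In general, $e^{2|u|}\le2+4\sinh^2u$ and Jensen's inequality give $h'\le(4+2h)/(5+2h)$. This is at most $12/13$ when $h\le4$.

The function $h(x)-x$ is thus continuous, strictly decreasing, and positive near zero. We have proved the following.

\begin{theorem}
Under (\ref{P}), an MLE with $\widehat\alpha\le2$ exists if and only if $h(4)\le4$. In that case the iteration $\alpha_0=2$, $\alpha_{j+1}^2=h(\alpha_j^2)$ satisfies
\[
0\le\alpha_j^2-\widehat\alpha^2\le4\,(12/13)^j .
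\]
In the log-linear model, $12/13$ may be replaced by $2/3$.
\end{theorem}

A single convex fit, at $\alpha=2$, therefore decides on which side of the threshold a data set lies.

\section{Bias of the estimate of $\alpha$ for an arbitrary design}

We now show that data generated with $\alpha<2$ lie on the favorable side with high probability. In this section the model is log-linear, $\alpha<2$ is the true value, and $a=4/\alpha^2>1$. The quantity to be controlled is
\[
Q=n\,h(\alpha^2)/\alpha^2 .
\]
The profile score for $\alpha$ at the true value equals $(Q-n)/\alpha$. In normal linear regression the analogue of $Q$ is $\chi^2_{n-p}$. Here the fitted coefficients do not minimize $Q$, so even $\E Q\le n$ requires proof.

Put $e_i=\varepsilon_i/2$. The variables $Z_i=\sqrt a\sinh e_i$ are standard normal, and $e_i$ has density $\pi(x)=\pi(0)e^{-\rho(x)/2}$, where
\[
\rho(x)=a\sinh^2x-\log\cosh^2x,\qquad \rho'(x)=a\sinh2x-2\tanh x .
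\]
Write $W(x)=\rho''(x)/2=a\cosh2x-\sech^2x\ge a-1$. The density $\pi$ is even and decreases on $[0,\infty)$.

Let $u=u(e)$ be the vector of halved residuals at $\beta_a$, so that $Q=a\sum_i\sinh^2u_i$. It minimizes $\sum_i\rho(u_i)$ subject to $e-u$ lying in the column space of $X$. Hence $u(-e)=-u(e)$ and $X^\top\rho'(u)=0$, where functions act on vectors componentwise. With $\mathbf W=\mathrm{diag}\{W(u_i)\}$, implicit differentiation gives
\begin{equation}\label{jac}
\partial u/\partial e^\top=\mathbf W^{-1/2}\,\Pi\,\mathbf W^{1/2}.
\end{equation}
Here $\Pi$ is the orthogonal projector onto the complement of the column space of $\mathbf W^{1/2}X$. In particular,
\begin{equation}\label{lev}
\partial u_i/\partial e_i=\Pi_{ii}\in[0,1],\qquad \sum_i(1-\Pi_{ii})=p .
\end{equation}
All expectations below are finite, because
\begin{equation}\label{crude}
(a-1)\sum_i\sinh^2u_i\le\sum_i\rho(u_i)\le\sum_i\rho(e_i)\le\sum_iZ_i^2 .
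\end{equation}

\subsection{A one-dimensional inequality}

For $c>0$ define
\[
\Psi_c(e,u)=c\sinh^2u+(c\sinh2u-2\tanh u)(e-u).
\]
Since $\rho'(u)^\top(e-u)=0$, we have $Q=\sum_i\Psi_a(e_i,u_i)$. By (\ref{lev}), with the other errors fixed, $u_i$ is a nondecreasing $1$-Lipschitz function of $e_i$. The following lemma therefore applies to each term, whatever the design.

\begin{lemma}
Let $\bar a=(10a+1)/11$, and let the scalar $e$ have density $\pi$. If $T:\R\to\R$ is nondecreasing and $1$-Lipschitz, then
\[
\E\,\Psi_{\bar a}(e,T(e))\le\E\,\Psi_{\bar a}(e,e)=\bar a/a .
\]
\end{lemma}

\begin{proof}
For $x>0$ write $t=\tanh x$ and
\[
w=\bar a\cosh2x-\sech^2x=\bar a-1+t(\bar a\sinh2x+t).
\]
Let
\[
F_x(z)=\int_z^\infty\{t+w(e-x)\}\pi(e)\,de .
\]
We have $\Psi_{\bar a}(e,0)=0$ and $\partial\Psi_{\bar a}(e,x)/\partial x=2\{t+w(e-x)\}$. Also, $\Psi_{\bar a}$ is unchanged when both arguments change sign. Fubini's theorem gives
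\[
\E\,\Psi_{\bar a}(e,T(e))=2\int_0^\infty\{F_x(z_+)+F_x(z_-)\}\,dx ,
\]
where $z_+=\inf\{e:T(e)>x\}$ and $z_-=\inf\{e:T(-e)<-x\}$ lie in $[-\infty,\infty]$. For the identity map, $z_+=z_-=x$. It is therefore enough to prove that $F_x(z_+)+F_x(z_-)\le2F_x(x)$ for each $x$.

The function $F_x$ decreases on $[x,\infty]$, which settles the case $z_+,z_-\ge x$. Otherwise one of the two equals $x-s$ with $0<s\le\infty$. The assumptions on $T$ force the other to be at least $x+s$. Thus $F_x(z_+)+F_x(z_-)\le2F_x(x)-\Delta(s)$, where
\[
\Delta(s)=w\int_0^sv\{\pi(x-v)+\pi(x+v)\}\,dv-t\int_0^s\{\pi(x-v)-\pi(x+v)\}\,dv .
\]
We show that $\Delta(s)\ge0$. Its combined integrand has the sign of $wv-t\tau(v)$, with
\[
\tau(v)=\frac{\pi(x-v)-\pi(x+v)}{\pi(x-v)+\pi(x+v)}=\tanh\frac{\rho(x+v)-\rho(x-v)}4\in[0,1).
\]

For $v\le1$, the inequality $(\sinh2)/4<10/11$ gives
\[
\tau(v)\le\frac a4\sinh2x\,\sinh2v\le\bar a\,v\sinh2x .
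\]
Hence $t\tau(v)\le wv$ on $[0,1]$. If $w\ge t$, the same holds for $v>1$. This leaves only the case $s>1$ and $w<t$.

Since $\sinh2x+\tanh x\ge3x$, we then have $t>w\ge\bar a-1+3tx$. It follows that $x<1/3$ and $\bar a-1<t-3t^2\le1/12$, so $a<1.1$. For $j=1,2,3,4$, the ratios
\[
\pi(j/3)/\pi(0)\ge\cosh(j/3)\exp\{-0.55\sinh^2(j/3)\}
\]
exceed $0.99$, $0.92$, $0.72$ and $0.36$, respectively. For $(j-1)/3\le v\le j/3$ we have $|x-v|\le j/3$ and $x+v\le(j+1)/3$. Consequently,
\[
\int_0^1v\{\pi(x-v)+\pi(x+v)\}\,dv\ge\frac{1.91+3(1.64)+5(1.08)}{18}\,\pi(0)>\frac23\,\pi(0).
\]
The second integral in $\Delta(s)$ is at most $\Pr(|e|<x)\le2x\pi(0)$. As $w\ge3tx$, we obtain $\Delta(s)\ge0$.
\end{proof}

\subsection{Mean of $Q$}

The second derivative of $\sinh^2x$ is at least $2$. Hence, for scalar arguments,
\[
\Psi_a(e,u)-\Psi_{\bar a}(e,u)\le(a-\bar a)\{\sinh^2e-(e-u)^2\}.
\]
Applying Lemma 1 to each coordinate, conditionally on the others, gives
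\[
\E Q\le n-\frac{a-1}{11}\,\E\|e-u\|^2 .
\]
Integration by parts and (\ref{lev}) yield
\begin{equation}\label{stein}
\E\{\rho'(e)^\top(e-u)\}=2p .
\end{equation}
In (\ref{stein}) we may replace $\rho'(e)$ by its projection on the column space of $X$. The variables $\rho'(e_i)/2$ are independent, with mean zero and variance $\E W(e_i)\le a+2$. The Cauchy--Schwarz inequality then gives $\E\|e-u\|^2\ge p/(a+2)$. Therefore
\begin{equation}\label{up}
\E Q\le n-\frac{(a-1)\,p}{11(a+2)}\le n-\frac{4-\alpha^2}{132}\,p .
\end{equation}

In the other direction, convexity of $\sinh^2x$ gives
\[
Q\ge\sum_iZ_i^2-\sum_i\{\rho'(e_i)+2\tanh e_i\}(e_i-u_i).
\]
Put $\nu(z)=\pi(z)^{-1}\int_{|z|}^\infty\tanh(x)\pi(x)\,dx$. The integrand is at most $\pi(0)\sinh x\cosh x\exp(-a\sinh^2x/2)$, so $0\le\nu\le1/a$. Integration by parts gives
\[
\E\{(e_i-u_i)\tanh e_i\}=\E\{\nu(e_i)(1-\Pi_{ii})\}.
\]
Together with (\ref{lev}) and (\ref{stein}), this shows that
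\begin{equation}\label{low}
\E Q\ge n-2p-2p/a\ge n-4p .
\end{equation}

\subsection{Variance of $Q$}

We first exclude very large residuals. Fix $m$ with $1<m<\sqrt a=2/\alpha$. The letter $K$ denotes constants that depend only on $a$ and $m$.

The Gaussian Poincar\'e inequality states that $\Var f(Z)\le\E\|\nabla f(Z)\|^2$ for a standard normal vector $Z$ and a continuously differentiable $f$ (Boucheron et al., 2013, Theorem 3.20). Each $e_i$ is an $a^{-1/2}$-Lipschitz function of $Z_i$, so
\begin{equation}\label{poin}
\Var f(e)\le a^{-1}\,\E\|\nabla f(e)\|^2 .
\end{equation}
Apply this to $f=\sinh u_i\cosh^{m-1}u_i$. It is odd in $e$ and thus has mean zero. Its derivative in $u_i$ lies between $0$ and $m\cosh^mu_i$. With $C_i=\cosh^2u_i$, equation (\ref{jac}) gives
\begin{equation}\label{mom}
\E(C_i^m-C_i^{m-1})\le\frac{m^2}a\,\E\sum_j\Pi_{ij}^2\,C_i^m\,\frac{W(u_j)}{W(u_i)} .
\end{equation}
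Now $W(u_i)=2aC_i-a-1/C_i$ lies between $(a-1)C_i$ and $2aC_i$. It follows that $2aC_i/W(u_i)\le1+K/C_i$. With $m'=\max\{1,m-1\}<m$, we get
\[
C_i^m\,W(u_j)/W(u_i)\le C_jC_i^{m-1}+KC_jC_i^{m'-1}.
\]
The matrix $(\Pi_{ij}^2)$ is symmetric, with row sums $\Pi_{ii}\le1$. By Young's inequality, $\sum_{i,j}\Pi_{ij}^2C_jC_i^{r-1}\le\sum_iC_i^r$ for every $r\ge1$.

Let $A_r=n^{-1}\sum_i\E C_i^r$. Averaging (\ref{mom}) over $i$ and using Jensen's inequality, we find
\[
(1-m^2/a)\,A_m\le KA_{m'}\le KA_m^{m'/m}.
\]
Hence $A_m\le K$, and in particular $\E\max_iC_i^m\le Kn$.

The projector $\Pi$ fixes $\mathbf W^{-1/2}\rho'(u)$. So (\ref{jac}) gives
\[
\nabla Q=\rho'(u)+2\,\mathbf W^{1/2}\Pi\,\mathbf W^{-1/2}\tanh u .
\]
We have $|\rho'(u_i)|\le2aC_i$ and $3\tanh^2u_i\le W(u_i)\le2aC_i$. Therefore $\|\nabla Q\|^2\le K(\max_iC_i)\sum_iC_i$. By (\ref{crude}), each moment of $n^{-1}\sum_iC_i$ is bounded, uniformly in $n$ and $X$. H\"older's inequality and (\ref{poin}) now give
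\begin{equation}\label{var}
\Var Q\le Kn^{1+1/m}.
\end{equation}

These bounds yield the second main result.

\begin{theorem}
Consider the log-linear model with true shape $\alpha<2$, and let $0<\delta<1-\alpha/2$. There is a constant $K=K(\alpha,\delta)$ such that the following hold for all $p<n$ and all $n\times p$ designs of rank $p$.
\begin{enumerate}
\item[(a)] $n-4p\le\E Q\le n-(4-\alpha^2)p/132$, and $\Var(Q/n)\le Kn^{-\delta}$.
\item[(b)] With probability at least $1-Kn^{-\delta}$, the MLE exists, is unique and has $\widehat\alpha<2$. On this event,
\[
1-\widehat\alpha^2/\alpha^2=\omega\,(1-Q/n)\qquad\text{for some }\omega\in[1,3].
\]
\item[(c)] Along any sequence of designs with $n\to\infty$, $\widehat\alpha\to\alpha$ in probability if and only if $p/n\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) collects (\ref{up}), (\ref{low}) and (\ref{var}), with $m=1/(1-\delta)$.

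Since $h'\le2/3$, we have $h(4)\le\alpha^2Q/n+2(4-\alpha^2)/3$. Thus $h(4)<4$ unless $Q/n-1\ge(4-\alpha^2)/(3\alpha^2)$. By (a) and Chebyshev's inequality, this exception has probability at most $Kn^{-\delta}$. Theorems 1 and 2 then give the first assertion of (b). Moreover, $\widehat\alpha^2-h(\alpha^2)=\vartheta(\widehat\alpha^2-\alpha^2)$ for some $\vartheta\in[0,2/3]$. This is the stated identity, with $\omega=1/(1-\vartheta)$.

Part (c) follows from (a) and (b), because $(Q-\E Q)/n\to0$ in probability.
\end{proof}

No condition on the leverages is involved. Up to a random term that vanishes uniformly, the relative shortfall of $\widehat\alpha^2$ lies between $(4-\alpha^2)p/(132n)$ and $12p/n$.

\section{Beyond the threshold}

The model is again log-linear. Take first $X=(I_p,0)^\top$, and put $S=\sum_{i>p}\sinh^2(y_i/2)$. Apart from terms free of the parameters,
\[
2\ell=(n-p)\log a-a(S-p)-\sum_{i\le p}\Lambda(q_i).
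\]
If $S>n$, the maximum is attained exactly when $a=(n-p)/(S-p)<1$ and $q_i=1$ for all $i\le p$. Each equation $q_i=1$ has two solutions $\beta_i$. So there are exactly $2^p$ MLEs.

Under the model, $S\sim\alpha^2\chi^2_{n-p}/4$. Hence $\Pr(S>n)\to1$ if $\alpha>2$ and $\limsup p/n<1-4/\alpha^2$. If $\alpha=2$ and $p=1$, then $\Pr(S>n)\to1/2$. Combining this with Theorem 3 gives the statistical threshold.

\begin{theorem}
The infimum, over all full-rank designs with $n$ rows and $p<n$ columns, of the probability that there is a unique MLE tends to one if and only if $\alpha<2$. For $\alpha>2$, there are designs for which the number of MLEs is exponential in $n$ with probability tending to one.
\end{theorem}

The two solutions of $q_i=1$ can also encode truth values. We use the following form of the PCP theorem (Feige, 1998, Proposition 2.1.2). Consider formulae in conjunctive normal form with three distinct variables in each clause and each variable in exactly five clauses. There is $\gamma_0\in(0,1)$ such that it is NP-hard to distinguish satisfiable formulae from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

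\begin{theorem}
Consider log-linear models with rational $X$ and $y$.
\begin{enumerate}
\item[(a)] On data sets having an MLE with $\widehat\alpha\le2$, the value $\max\ell$ can be computed within $2^{-j}$ in time polynomial in $j$ and the length of the input.
\item[(b)] For every $\epsilon>0$ there is $c>0$ such that approximating $\max\ell$ within $cn$ is NP-hard, even on data sets for which an MLE exists and every MLE has $\widehat\alpha<2+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $S_0>0$ be the least-squares residual sum of squares. At the MLE, $S_0\le\|y-X\widehat\beta\|^2\le n\widehat\alpha^2\le4n$. So $(\widehat a,\widehat a\widehat\beta)$ lies in the bounded rational polytope
\[
1\le a\le1+4n/S_0,\qquad \|ay-Xb\|_\infty\le3na .
\]
By (\ref{major}), $\ell$ is concave in $(a,b)$ on this polytope. Its value and gradient there are at most exponential in a polynomial of the input length, and can be approximated in polynomial time. The ellipsoid method maximizes such a function within $2^{-j}$ in polynomial time (Gr\"otschel et al., 1988, Ch.~4).

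(b) Choose a rational $y_0$ such that, with $C_0=\cosh^2(y_0/2)$,
\[
a_*=\frac1{C_0-2}\in\Big(\frac2{2+\epsilon},\,1\Big).
\]
Define $x_*>0$ by $a_*\cosh^2(x_*/2)=1$.

Given a formula with $k$ variables and $m=5k/3$ clauses, take
\[
\beta=(z_0,z_1,\dots,z_k,s_1,\dots,s_m).
\]
Let $L_j$ be the sum of the three terms $\pm z_i$ of clause $j$, with a minus sign for a negated variable. Introduce $N=k+3m$ observations with response $0$. Their means are
\[
z_0\ (m\text{ times}),\qquad z_1,\dots,z_k,\qquad s_j\ \text{ and }\ s_j'=z_0-L_j-s_j\quad(j\le m).
\]
Add $N$ observations with zero covariates and response $y_0$. The design has full rank, and $n=2N=36m/5$. With $2\ell_0=N\{\log(a_*C_0)-2\}$, formula (\ref{ell}) becomes
\begin{equation}\label{def}
2(\ell_0-\ell)=\sum_{i\le N}\big[\Lambda(a/a_*)+\Lambda\{a\cosh^2(\mu_i/2)\}\big].
\end{equation}

The right side has compact sublevel sets, so an MLE exists. Comparison with $\beta=0$, $a=a_*$ gives $\Lambda(\widehat a/a_*)\le\Lambda(a_*)$. Hence $\widehat a\ge a_*^2$ and $\widehat\alpha\le2/a_*<2+\epsilon$.

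Suppose the formula is satisfiable. Put $z_0=x_*$, and put $z_i=x_*$ or $-x_*$ according as variable $i$ is true or false. Then $z_0-L_j\in\{2x_*,0,-2x_*\}$, so we can arrange $|s_j|=|s_j'|=x_*$. With $a=a_*$ this gives $\max\ell=\ell_0$.

Suppose instead that every assignment violates at least $\gamma_0m$ clauses. Fix any parameter value, and call observation $i\le N$ \emph{bad} if $\big||\mu_i|-x_*\big|\ge x_*/4$. As a function of $(a,\mu_i)$, the bracket in (\ref{def}) has compact sublevel sets and vanishes only at $(a_*,\pm x_*)$. Each bad observation therefore contributes at least some $c_0=c_0(\epsilon)>0$.

If the observations with mean $z_0$ are bad, we have $m$ bad observations. Otherwise we may assume $z_0>3x_*/4$, replacing $\beta$ by $-\beta$ if necessary. Declare variable $i$ true when $z_i>0$. Consider a violated clause $j$, and the five observations belonging to its variables, to $s_j$ and to $s_j'$. If none were bad, we would have
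\[
3x_*<z_0-L_j=s_j+s_j'<5x_*/2,
\]
which is impossible. Each such observation belongs to at most five clauses. In both cases, at least $\gamma_0m/5=\gamma_0n/36$ observations are bad. Thus $\max\ell\le\ell_0-c_0\gamma_0n/72$, and we may take $c=c_0\gamma_0/150$.
\end{proof}

In this construction, $\beta=0$ and $\alpha^2=2+2/a_*<(2+\epsilon)^2$ form a root. It is not an MLE when the formula is satisfiable. So the constant $2$ in Theorem 1 cannot be increased.

\section{Special models}

First, consider models with a link, $\mu_i=f(x_i^\top\beta)$. Here $f$ is twice continuously differentiable on an open interval, with $f'\ne0$. Condition (\ref{C}) holds for all designs exactly when $|f''|\le(f')^2$.

Suppose this inequality fails at a point $t_0$. Choose $r$ with
\[
f'(t_0)^2\cosh r-f''(t_0)\sinh r<0 .
\]
Take $p=2$. Let two observations have covariates $(1,\pm1)$ and response $f(t_0)+r$. Give the other $n-2$ observations covariates $(1,0)$. Two of them have response $f(t_0)-r$, and the rest have response $f(t_0)$.

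Then $\beta=(t_0,0)$ and $\alpha^2=16\sinh^2(r/2)/n$ form a root. At this root,
\[
\partial^2\ell/\partial\beta_2^2=-(a-C_1^{-1})\,C_1''-(C_1'/C_1)^2,
\]
where primes denote derivatives in $\beta_2$. By the equality in (\ref{hess}), $C_1''<0$. Since $a\to\infty$ with $n$, the displayed derivative is positive for large $n$. With Theorem 1, this proves the following characterization.

\begin{theorem}
For a link $f$, every root with $\widehat\alpha\le2$ is the MLE, for all designs and data, if and only if $|f''|\le(f')^2$. If the inequality fails, there are roots with arbitrarily small $\widehat\alpha$ that are not even local maxima.
\end{theorem}

For the power links $\eta_i^\lambda=x_i^\top\beta$, where $\eta_i=e^{\mu_i}$ is the median life, we have $f''=-\lambda(f')^2$. The admissible range is thus exactly $-1\le\lambda\le1$, with $\lambda=0$ read as the logarithmic link. It contains the identity, square-root and reciprocal links. It also covers a Michaelis--Menten curve for the median life, whose reciprocal is linear in $1/x$. On $\Theta=\{\beta:x_i^\top\beta>0\text{ for all }i\}$, the power links with $\lambda\ne0$ satisfy the compactness condition in (\ref{P}).

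Second, consider the partially nonlinear models of Lemonte and Cordeiro (2009, \S4). They have the form $\mu=X(\gamma)\beta$ with $\gamma$ scalar, and need not satisfy (\ref{C}) jointly in $(\beta,\gamma)$. For each $\gamma$, let $L(\gamma)$ be the supremum of the concave function (\ref{major}). This is an upper bound for the profile log-likelihood of $\gamma$.

Suppose that $\widehat\gamma$ maximizes $L$, and that the supremum at $\widehat\gamma$ is attained with $\alpha\le2$. Then $\ell=\ell^*$ at that point, so it is a global MLE. Global maximization is thereby reduced to a search over one variable, although $L$ may have several maxima.

Third, Theorem 1 does not say that the likelihood is unimodal. Fix $0<s<1$ and take the log-linear model with $p=1$. Let $n-2$ observations have $(x,y)=(2,0)$. Let two have $(x,y)=(\pm1,r_n)$, where $2\sinh^2(r_n/2)=ns$. Then $\beta=0$, $\alpha^2=4s$ is a root, and hence the MLE.

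As $n\to\infty$, the function $1+(2/n)\max_\alpha\ell(\beta,\alpha)$ converges pointwise to
\[
-\log\Big(1+\frac{s\cosh\beta-1}{\cosh^2\beta}\Big).
\]
This limit is negative for large $\beta$ and tends to zero. So there are $0<\beta'<\beta''$ such that, for large $n$, the profile is higher at $\beta''$ than at $\beta'$. For fixed $n$, the profile tends to $-\infty$ as $\beta\to\infty$. It therefore has a second local maximum. Spurious maxima can thus occur however small $\widehat\alpha$ is. By Theorem 1, they all have $\alpha>2$.

\section{Application}

Lemonte and Cordeiro (2009, \S6) report three fits to $46$ biaxial fatigue lifetimes, with work per cycle $w$ as covariate. The model that is linear in $\log w$ gave $\widehat\alpha=0.4104$. The model that is linear in $w$ gave $\widehat\alpha=0.52$. By Theorem 1, both roots are unique global maxima, and no other starting values need to be tried.

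Their nonlinear model $\mu=\beta_1+\beta_2\exp(\beta_3/w)$ gave $\widehat\alpha=0.40$. At the reported value of $\beta_3$, the fit is therefore the global maximum over $(\beta_1,\beta_2,\alpha)$. A complete check requires the search over $\beta_3$ described in Section 6, which we have not carried out.

\section{Conclusions}

Under condition (\ref{C}), the fitted shape certifies the fit: a root with $\widehat\alpha\le2$ is the unique MLE. In the log-linear model, the value $2$ separates polynomial time from NP-hardness. It also separates the true shapes for which uniqueness holds uniformly over designs from those for which it does not. Below the threshold, the downward bias of order $p/n$ in (\ref{LC}) persists for every design and dimension.

The constants and the exponent $\delta$ in Theorem 3 are not claimed to be optimal, and that theorem is proved only for the log-linear model. Its extension to nonlinear models and the treatment of censored data remain open.

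\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Balakrishnan, N., Kundu, D. (2019). Birnbaum--Saunders distribution: a review of models, analysis, and applications. \emph{Appl. Stoch. Models Bus. Ind.} 35, 4--49. Section numbers refer to arXiv:1805.06730.
\item Balakrishnan, N., Zhu, X. (2014). On the existence and uniqueness of the maximum likelihood estimates of the parameters of Birnbaum--Saunders distribution based on Type-I, Type-II and hybrid censored samples. \emph{Statistics} 48, 1013--1032.
\item Birnbaum, Z.W., Saunders, S.C. (1969a). A new family of life distributions. \emph{J. Appl. Probab.} 6, 319--327.
\item Birnbaum, Z.W., Saunders, S.C. (1969b). Estimation for a family of life distributions with applications to fatigue. \emph{J. Appl. Probab.} 6, 328--347.
\item Boucheron, S., Lugosi, G., Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
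\item Boyd, S., Vandenberghe, L. (2004). \emph{Convex Optimization}. Cambridge University Press.
\item Burridge, J. (1981). A note on maximum likelihood estimation for regression models using grouped data. \emph{J. R. Stat. Soc. B} 43, 41--45.
\item Donoho, D., Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166, 935--969.
\item El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110, 14557--14562.
\item Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 634--652.
\item Galea, M., Leiva, V., Paula, G.A. (2004). Influence diagnostics in log-Birnbaum--Saunders regression models. \emph{J. Appl. Stat.} 31, 1049--1064.
\item Gr\"otschel, M., Lov\'asz, L., Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
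\item Lemonte, A.J., Cordeiro, G.M. (2009). Birnbaum--Saunders nonlinear regression models. arXiv:0901.4881.
\item Lemonte, A.J., Ferrari, S.L.P., Cribari-Neto, F. (2010). Improved likelihood inference in Birnbaum--Saunders regressions. \emph{Comput. Statist. Data Anal.} 54, 1307--1316.
\item Olsen, R.J. (1978). Note on the uniqueness of the maximum likelihood estimator for the Tobit model. \emph{Econometrica} 46, 1211--1215.
\item Pratt, J.W. (1981). Concavity of the log likelihood. \emph{J. Amer. Statist. Assoc.} 76, 103--106.
\item Rieck, J.R. (1989). \emph{Statistical Analysis for the Birnbaum--Saunders Fatigue Life Distribution}. Ph.D. thesis, Clemson University.
\item Rieck, J.R., Nedelman, J.R. (1991). A log-linear model for the Birnbaum--Saunders distribution. \emph{Technometrics} 33, 51--60.
\item Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
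\item Wedderburn, R.W.M. (1976). On the existence and uniqueness of the maximum likelihood estimates for certain generalized linear models. \emph{Biometrika} 63, 27--32.
\end{list}

\end{document}
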